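# Capacity of the Single-File Diffusion-Based Molecular Timing Channel, With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the asymptotic capacity of a molecular timing channel whose particles take up space. Particles of size $a$ and diffusion coefficient $D$ move in single file, without drift or degradation, through a pore of length $d$. Their motion is modeled by the symmetric simple exclusion process, and an absorbing receiver records their arrival times. The number of releases is unrestricted, and no guard intervals are imposed. It is shown that, as $d/a\to\infty$, the capacity is
$$(1+o(1))\,\frac{D}{12\pi d^2}\,\ln^3\frac da\quad\text{nats per second}.$$
This rate is achieved by a transmitter that only chooses release times. The same expression remains an upper bound when the transmitter causally observes the whole pore and can insert or remove particles at the entrance. The converse rests on an inequality for the flow of relative entropy through the sites near the receiver.

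## I. Introduction

In molecular communication, messages are carried by particles that travel from a transmitter to a receiver. In a molecular timing (MT) channel the particles are identical, the message selects their release times, and the receiver decodes from the arrival times. Finding the capacity of such channels under diffusion is a basic problem of the field [2].

Farsad, Murin, Eckford, and Goldsmith [1] studied this capacity per unit time. They gave the particles a finite lifetime and spaced the transmissions so that arrivals from different channel uses stay in order. When $M$ particles are released together, their lower bounds grow without limit in $M$, poly-logarithmically in their numerical evaluation, and their upper bound is linear in $M$. Arrivals out of order were treated by Eckford and Chae [4] and by Rose and Mian [5]. All these works assume that particles follow independent paths. Under that assumption the information rate is infinite unless the number of particles is restricted [3].

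Independence is an approximation for dilute solutions, whereas the gain in [1] comes from releasing ever more particles. This raises the question of what limit the medium itself imposes once the particles exclude one another. Exclusion models are commonly used for transport in narrow pores [7], and crowding in one-dimensional channels with active transport was studied in [8]. We know of no matching capacity bounds for diffusion with exclusion.

In this work we answer the question for a pore in which particles cannot pass each other. As in the single-server queue of Anantharam and Verdú [6], order is preserved without any lifetime assumption. Unlike in that queue, a particle's delay depends on later releases as well as earlier ones. We show that the unconstrained capacity of a long pore is asymptotic to $D\ln^3(d/a)/(12\pi d^2)$, so the particle size takes the place of a power constraint. Feedback can increase the capacity of channels with memory [11]. Here even causal knowledge of the entire configuration leaves the leading term unchanged.

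The lower bound uses multitone signaling, following Shannon's treatment of filtered channels [10]. The main difficulty is the converse, which must exclude any advantage from the correlations that a transmitter can create between particles.

For the converse we compare the process with a product measure, as in Yau's relative entropy method [12] and its quantitative form due to Jara and Menezes [13]. The input may be arbitrarily rough and may depend on the state, so we make this comparison only near the receiver. Localizing entropy estimates in space is an idea used by Fritz [14]. The new estimates are Lemmas 5 and 6, which absorb the entropy entering the boundary layer into the entropy dissipated there. We then count the possible density signals, in the manner of Kolmogorov and Tikhomirov [16]. For independent observations, Han and Niles-Weed [15] combined a product approximation with a covering bound in a related way.

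Section II describes the model. Section III states the capacity and proves the lower bound, and Section IV proves the upper bound with feedback. Section V concludes. The appendices prove three supporting lemmas.

## II. System Model and Problem Formulation

### A. Notation

Information is measured in nats. We write $\mathrm{KL}(\cdot\|\cdot)$ for relative entropy and $\mathrm{kl}(\cdot\|\cdot)$ for its Bernoulli version. For a sequence $\varphi$, put $\nabla\varphi_i=\varphi_{i+1}-\varphi_i$, $\Delta\varphi_i=\nabla\varphi_i-\nabla\varphi_{i-1}$, and $\varphi(\mathcal A)=\sum_{i\in\mathcal A}\varphi_i$.

Throughout, $N=d/a$ is a large integer and $L=\ln N$. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $N$, on time, or on the code. A quantity is *negligible* if it is uniformly $O(N^{-n})$ for every fixed $n$.

### B. The Single-File MT Channel

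The pore consists of sites $1,\dots,N$, counted from the receiver. Let $\eta_i(t)\in\{0,1\}$ be the occupation of site $i$. Time is measured in units of $a^2/D$. The assumptions are as follows.

- **A1)** The transmitter and receiver are synchronized, and the pore is empty at time $0$.
- **A2)** Each bond $(i,i+1)$, $0\le i<N$, has an independent Poisson clock of rate one. When the clock of a bond with $i\ge1$ rings, $\eta_i$ and $\eta_{i+1}$ are exchanged.
- **A3)** When the clock of $(0,1)$ rings and site $1$ is occupied, that particle is removed and the receiver records the exact time.
- **A4)** A release sets $\eta_N=1$, and so has no effect if site $N$ is occupied. Particles neither degrade nor escape through the entrance.

This is the symmetric simple exclusion process [9, Ch. VIII]. It is convenient to let the clocks exchange *markers* that carry the contents of the sites. A marker is replaced when it crosses $(0,1)$ or is overwritten by the transmitter. Followed forward or backward in time, a marker performs a random walk that crosses each adjacent bond at rate one. In particular, between releases the mean occupation obeys the discrete heat equation.

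### C. Capacity Formulation

**Definition 1 (Code).** A code of duration $T$ and rate $R$ assigns to each of $\lceil e^{RT}\rceil$ equally likely messages $W$ a finite set of release times in $[0,T]$. The decoder estimates $W$ from the set $Y$ of arrival times in $[0,T]$.

**Definition 2 (Feedback code).** In a feedback code the transmitter may overwrite $\eta_N$ with either $0$ or $1$, any finite number of times. Its actions may depend on $W$, on private randomness, and on the past of all the clocks. The decoder again sees only $Y$.

**Definition 3 (Capacity).** A rate is achievable if the error probability can be made to tend to zero as $T\to\infty$. The supremum of achievable rates is denoted by $\mathsf C_N$ for codes and by $\mathsf C_N^{\rm fb}$ for feedback codes.

**Remark 1.** Clearly $\mathsf C_N\le\mathsf C^{\rm fb}_N$. Also, $\mathsf C^{\rm fb}_N\le \mathsf C^{\rm fb}_{N'}$ for $N'<N$, since a feedback transmitter at site $N'$ can simulate the rest of the longer pore.

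## III. The Capacity of the Single-File Channel

The main result is the following.

**Theorem 1.** *For the channel of Section II,*
$$\lim_{N\to\infty}\frac{N^2\,\mathsf C_N}{\ln^3N}=\lim_{N\to\infty}\frac{N^2\,\mathsf C^{\rm fb}_N}{\ln^3N}=\frac1{12\pi}.$$

Restoring the time unit $a^2/D$ gives the formula in the abstract. Theorem 1 follows from Remark 1 and Theorems 2 and 3 below.

**Remark 2.** The constant has a simple interpretation. On the order of $N$ particles can cross the pore in time $N^2$, and a tone of frequency $\omega/N^2$ is attenuated in power by about $e^{-\sqrt{2\omega}}$. The Gaussian formula would then give, per time $N^2$,
$$\frac1{2\pi}\int_0^\infty\big(L-\sqrt{2\omega}\big)_+\,d\omega=\frac{L^3}{12\pi}.\tag{1}$$

### A. The Variance of the Arrival Count

**Lemma 1.** *Suppose that the pore starts empty and that $n$ releases are made at deterministic times. Then the number $A(t)$ of arrivals up to time $t$ has variance at most $(N+n)/2$.*

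*Proof.* Let $\varphi_i(s)$ be the probability that the marker at site $i$ at time $s$ fails to reach the receiver by time $t$. Being overwritten counts as failure, and $\varphi_0=0$. The conditional mean of $A(t)$ given the past at time $s$ is
$$A(s)+\sum_i(1-\varphi_i(s))\eta_i(s)$$
plus a deterministic term. This martingale jumps only when a clock rings, and by at most $|\nabla\varphi_i|$ for the bond $(i,i+1)$. Hence $\operatorname{Var}A(t)\le\int_0^t\sum_i(\nabla\varphi_i)^2ds$.

As $s$ runs backward, $\sum_i\varphi_i^2$ starts at $N$, decreases at rate $2\sum_i(\nabla\varphi_i)^2$, and increases by at most one at each release. The bound follows. ∎

### B. A Lower Bound

**Theorem 2.** $\mathsf C_N\ge\big(1-O(L^{-1/2})\big)L^3/(12\pi N^2)$.

*Proof.* In this proof time is measured in units of $N^2$. Let $f$ be the density of the transit time of a lone particle. Solving the difference equation for its Laplace transform gives
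$$\hat f(\omega)=\frac{\cosh(\kappa/2)}{\cosh((N+\frac12)\kappa)},\qquad 2\cosh\kappa-2=\frac{\mathrm i\omega}{N^2}.$$
For $0\le\omega\le L^2$ we have $(N+\frac12)\kappa=\sqrt{\mathrm i\omega}+o(1)$, so
$$|\hat f(\omega)|\ge c\,e^{-\sqrt{\omega/2}}.\tag{2}$$
From any site the mean transit time is at most one. By the Markov property, a transit longer than $P_0=L^{3/2}$ therefore has negligible probability.

*Symbols.* A symbol lasts $P_0+P$, where $P=L^2$. It uses the frequencies $\omega_j=2\pi j/P$ in $(0,L^2/2]$, of which there are at most $L^4$. Choose $z_j$ in the complex disc $|z_j|\le L^{-4}$, on the square lattice of mesh $L^7N^{-1/2}e^{\sqrt{\omega_j/2}}$. The target flux and its integral are
$$\lambda(t)=\frac N8\Big(1+\sum_j\operatorname{Re}\big(z_je^{\mathrm i\omega_jt}\big)\Big)\in\Big[0,\frac N4\Big],\qquad \Lambda(t)=\int_0^t\lambda .$$

*Release times.* Let $\bar\Lambda(t)$ be the expected number of successful releases up to time $t$, computed for an initially empty pore. At each positive multiple $t$ of $2/N$, release if and only if $\bar\Lambda(t-)\le\Lambda(t)$. These times depend only on the symbol.

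The return probability of a lone particle to site $N$ decreases with time, because the generator is symmetric. Its integral is $1/N$ in the present units. Summing over earlier grid times shows that the mean occupation of site $N$ just before a grid time is at most $1/2$. Each release therefore adds between $1/2$ and $1$ to $\bar\Lambda$. Since $\Lambda$ grows by at most $1/2$ per grid step, induction gives $|\bar\Lambda-\Lambda|\le1$.

We have $\mathbb EA=f*\bar\Lambda$, and a symbol contains $O(NL^2)$ releases. By Lemma 1, throughout the symbol,
$$\mathbb E\big(A(t)-(f*\Lambda)(t)\big)^2\le KNL^2.$$

*Detection.* The receiver computes $Z_j=\int_{P_0}^{P_0+P}e^{-\mathrm i\omega_jt}\,dA(t)$. After time $P_0$, the function $f*\lambda$ differs negligibly from the periodic response. Integration by parts gives
$$\mathbb E\Big|Z_j-\frac{NP}{16}\hat f(\omega_j)z_j\Big|^2\le KNL^{10}.$$
By (2), distinct values of $z_j$ give centers at least $cL^9\sqrt N$ apart. By Chebyshev's inequality and a union bound, rounding recovers the symbol except with probability $O(L^{-4})$.

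The same bound holds from any initial configuration, since all the initial markers are gone by time $P_0$ except with negligible probability.

*Rate.* By (1), the number $J$ of symbols satisfies
$$\ln J\ge\sum_j\big(L-\sqrt{2\omega_j}-K\ln L\big)_+\ge\frac{PL^3}{12\pi}\Big(1-\frac{K\ln L}{L}\Big).$$
Send symbols consecutively. Given the past, each is in error with probability at most $p=KL^{-4}$. The fraction of errors is therefore below $2p$ with probability tending to one. A Gilbert–Varshamov outer code of relative distance $5p$ corrects them and carries at least $(1-5p)\ln J-\ln2$ nats per symbol. Dividing by the symbol duration, which is $N^2(P_0+P)$ in the original units, proves the theorem. ∎

## IV. The Capacity with Feedback

**Theorem 3.** $\limsup_{N\to\infty}N^2\mathsf C_N^{\rm fb}/L^3\le1/(12\pi)$.

The proof has three parts. Lemmas 2 and 3 construct a short causal description $S$ of the density near the receiver. Lemma 4 bounds the fluctuations around the described density. Lemmas 5 and 6 then show that the receiver cannot learn much more than $H(S)$ nats.

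Fix an integer $Q\ge10$ and put $\varepsilon=1/Q$. From now on constants may depend on $Q$. By Remark 1 we may assume that $Q$ divides $N$. Set
$$m=N/Q,\qquad \ell=\lfloor NL^{-5/4}\rfloor,\qquad t_0=\ell^2,\qquad\beta=N/\ell^2 .$$
A random walk moves $m/4$ sites within time $t_0$ with probability at most $2e^{-cL^{5/2}}$, which is negligible.

Fix a feedback code. Let $\mathcal F_t$ be generated by $W$, the private randomness, and the clocks up to time $t$. Put $x(t)=\eta_N(t-)$ on $[0,T]$ and $x=0$ elsewhere. At negative times the pore is empty.

### A. Describing the Density Near the Receiver

Let $\rho$ vanish at negative times and solve
$$\dot\rho_i=\Delta\rho_i\quad(0<i<N),\qquad\rho_0=0,\qquad\rho_N=x .$$
It is an adapted process, and $0\le\rho_i\le i/N$. Define
$$v=\rho_m,\qquad V=v+\beta,\qquad \delta=N^{-1/2-\varepsilon},\qquad S_j=\big\lfloor\sqrt{V(jt_0)}/\delta\big\rfloor .$$
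Let $S=(S_j:0\le jt_0\le T)$.

**Lemma 2.**

*(a) The sequence $S$ takes finitely many values, and*
$$H(S)\le\frac T{N^2}\left[\frac{(1+2\varepsilon)^4}{(1-2\varepsilon)^2}\,\frac{L^3}{12\pi}+KL^{5/2}\right]+KL^3 .$$

*(b) There is a process $z$ whose restriction to $(-\infty,(j+2)t_0)$ is a fixed function of $(S_{j'})_{j'\le j}$ for each $j$, and which satisfies*
$$v+\beta\le z\le v+9\sqrt{\beta z},\qquad z\le 2/Q,\qquad z(t+s)\le e^{s/\ell^2}z(t)\quad(s\ge0).$$

*(c) $|\dot v|\le K/N^2$.*

*Proof.* See Appendix A. ∎

Let $u$ be the bounded solution, for all real times, of $\dot u_i=\Delta u_i$ on $0<i<m$ with $u_0=0$ and $u_m=z$. This is the *reference profile*. By Lemma 2(b), $u(t)$ is $\mathcal F_{t-t_0}$-measurable.

**Lemma 3.** *For $1\le i<m$,*
$$\frac i{\ell^2}\le u_i\le\frac{2i}N,\qquad 0\le u_i-\rho_i\le \frac{K\sqrt{i\,u_i}}{\ell}.\tag{3}$$
*For $1\le i\le m/2$,*
$$|\nabla u_i|\le K\Big(\frac1i+\frac1\ell\Big)\min(u_i,u_{i+1}).\tag{4}$$
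*Moreover, $u_i(t+s)\le e^{s/\ell^2}u_i(t)$ for $s\ge0$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *The following hold at every time $t\in[0,T]$.*

*(a) Let $\mathcal A=\{k,\dots,k+r\}$, where $1\le r\le\ell\le k$ and $k+r\le m/2$. Then*
$$\mathbb E\,\frac{(\eta(\mathcal A)-u(\mathcal A))^2}{u(\mathcal A)}\le K\Big(\frac\ell r\ln^2L+\frac k\ell\Big).$$

*(b) For $1\le i\le m/2$,*
$$\mathbb E\,\Big|\mathbb E\big[(\eta_i-u_i)(\eta_{i+1}-u_{i+1})\,\big|\,\mathcal F_{t-t_0}\big]\Big|\le K\Big(\frac i{N^2}+\frac{i^2}{\ell^3}\Big).$$

*Proof.* See Appendix C. ∎

### B. The Flow of Relative Entropy

Divide time into slots of length $2^{-n}t_0\le1$. Let $B_t$ record, for each slot, whether it has contained an arrival up to time $t$. Let $\nu_t$ be the product of Bernoulli laws with parameter $1-\exp(-\int_{I\cap[0,t]}u_1)$ for each slot $I$ and parameter $u_i(t)$ for each site $i$.

Put $\Sigma_t=(W,(S_j)_{jt_0\le t})$. The law $\nu_t$ is a function of $\Sigma_t$. Using the appropriate marginal of $\nu_t$, define
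$$\mathcal H_k(t)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(B_t,\eta_1(t),\dots,\eta_k(t)\mid\Sigma_t)\,\big\|\,\nu_t\big).$$
Let $\mathcal G_k=\sigma(\Sigma_t,B_t,\eta_1(t),\dots,\eta_{k-1}(t))$. The chain rule and (3) give
$$g_k:=\mathcal H_k-\mathcal H_{k-1}=\mathbb E\,\mathrm{kl}\big(\mathbb E[\eta_k\mid\mathcal G_k]\,\big\|\,u_k\big)\in[0,2L].\tag{5}$$

We use the jointly convex function
$$\Phi(y,y')=y\ln\frac y{y'}-y+y'\ \ge\ \frac{(y-y')^2}{2(y+y')}.\tag{6}$$
For $1\le i<k$, let $p_{00},p_{01},p_{10},p_{11}$ be the conditional probabilities of $(\eta_i,\eta_{i+1})$, given $\Sigma_t$, $B_t$, and the other sites up to $k$. Let $q_{00},\dots,q_{11}$ be the corresponding probabilities under $\nu_t$, and put $f_{00}=p_{00}/q_{00}$, and so on. The *dissipation* is
$$\mathcal D_k=\sum_{i=1}^{k-1}\mathbb E\big[q_{10}\Phi(f_{10},f_{01})+q_{01}\Phi(f_{01},f_{10})\big].\tag{7}$$
By convexity, each summand can only decrease if the conditioning is replaced by a coarser one that still includes $\Sigma_t$.

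**Lemma 5.** *Let $1\le k\le m/2$. Between the times $jt_0$ the function $\mathcal H_k$ is continuous, and outside a finite set of times*
$$\dot{\mathcal H}_k\le g_{k+1}-g_k-\mathcal D_k+\frac K{N^2}+K\sum_{i=1}^{k-1}\Big(\frac1{i^2}+\frac1{\ell^2}\Big)\Big(\frac i{N^2}+\frac{i^2}{\ell^3}\Big).$$

*Proof.* Fix an interval $[jt_0,(j+1)t_0)$ and condition on a value of $\Sigma_{jt_0}$. On this interval $u$ is then deterministic and the clocks are still Poisson.

Within each slot, the law $p$ of $(B_t,\eta_1,\dots,\eta_k)$ is continuously differentiable on a finite state space. Each entry satisfies $\dot p\ge-Np$, so it stays positive once it is positive. A new slot enters continuously, since its indicator starts at zero under both laws and $u_1\ge\ell^{-2}$. This gives the stated regularity.

With $f=p/\nu$, the derivative of the relative entropy is
$$\sum\dot p\,\ln f-\sum f\,\dot\nu .$$
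We split it among the bonds. The bond $(i,i+1)$ contributes its jumps to $\dot p$. To $\dot\nu$ it contributes the velocities $\nabla u_i$ for $u_i$ and $-\nabla u_i$ for $u_{i+1}$, for those of the two sites that lie in $\{1,\dots,k\}$. The motion of the current slot parameter is assigned to the bond $(0,1)$.

*The bond $(0,1)$.* Let $b$ be the indicator of the current slot and $\theta$ its reference parameter, so that $\dot\theta=u_1(1-\theta)$. Applying $\ln y\le y-1$ to the jumps bounds the contribution by the expectation of
$$-\eta_1+\frac{b(1-\eta_1)u_1}{\theta(1-u_1)}-u_1\Big(\frac b\theta-1\Big)+\frac{\eta_1-u_1}{1-u_1}
=\Big(1-\frac b\theta\Big)\frac{u_1(\eta_1-u_1)}{1-u_1}.$$
This is at most $2u_1(\eta_1+u_1b/\theta)$.

Now average over $\Sigma_t$. We have $\mathbb E\eta_1=\mathbb E\rho_1\le1/N$. If the slot has run for time $s$, then $\mathbb Eb\le s/N$, and $\theta\ge su_1/2$ by Lemma 3. Since $u_1\le2/N$, the contribution is at most $K/N^2$.

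*A bond with $1\le i<k$.* Write $e=\nabla u_i=q_{01}-q_{10}$. The velocities of $(q_{00},q_{01},q_{10},q_{11})$ are $(e^2,\,-e-e^2,\,e-e^2,\,e^2)$. The contribution is thus the expectation of
$$\Big[(p_{01}-p_{10})\ln\frac{f_{10}}{f_{01}}-e(f_{10}-f_{01})\Big]-e^2(f_{11}-f_{10}-f_{01}+f_{00}).$$
The bracket is the negative of the bracket in (7). The remaining term has expectation
$$-\mathbb E\left[\frac{(\nabla u_i)^2}{u_i(1-u_i)u_{i+1}(1-u_{i+1})}\,(\eta_i-u_i)(\eta_{i+1}-u_{i+1})\right].$$
The fraction is $\mathcal F_{t-t_0}$-measurable and is at most $K(i^{-2}+\ell^{-2})$ by (4). Lemma 4(b) gives the $i$th term of the stated sum.

*The bond $(k,k+1)$.* Let $\pi=\mathbb E[\eta_k\mid\mathcal G_k]$ and $\pi'=\mathbb E[\eta_{k+1}\mid\mathcal G_k]$. This bond leaves the law of the earlier coordinates unchanged. It moves the pair $(\pi,u_k)$ with velocity $(\pi',u_{k+1})-(\pi,u_k)$. By joint convexity of $\mathrm{kl}$, its contribution is at most
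$$\mathbb E\,\mathrm{kl}(\pi'\|u_{k+1})-\mathbb E\,\mathrm{kl}(\pi\|u_k)\le g_{k+1}-g_k,$$
where the last step uses $\mathcal G_k\subset\mathcal G_{k+1}$. ∎

The term $g_{k+1}-g_k$ bounds the entropy entering from the transmitter's side. The next lemma controls it by the dissipation slightly farther out.

**Lemma 6.** *If $1\le r\le\ell\le k$ and $k+r\le m/2$, then, with $K$ independent of $r$ and $k$,*
$$g_k\le K\Big(r\,\mathcal D_{k+r}+\frac r{\ell^2}\sum_{j=k}^{k+r}g_j+\frac{\ell\ln^2L}{r^2}+\frac k{r\ell}\Big).$$

*Proof.* Let $\mathcal A=\{k,\dots,k+r\}$. By (4), all $u_j$ with $j\in\mathcal A$ are within constant factors of $u_k$, and $|\nabla u_j|\le Ku_k/\ell$. Put $e_j=\mathbb E[\eta_j\mid\mathcal G_k]-u_j$, and let $\bar e$ be its average over $\mathcal A$.

For a bond $(j,j+1)$ inside $\mathcal A$, define $p$ and $f$ as before, but now conditioning only on $\mathcal G_k$. Since $q_{01}-q_{10}=\nabla u_j$,
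$$e_j-e_{j+1}=q_{10}(f_{10}-f_{01})-(f_{01}-1)\nabla u_j .$$
Both $q_{01}$ and $q_{10}$ are comparable to $u_k$, so (6) gives
$$(e_j-e_{j+1})^2\le K(p_{10}+p_{01}+u_k)X_j,$$
where
$$X_j=q_{10}\Phi(f_{10},f_{01})+\ell^{-2}q_{01}\Phi(f_{01},1).$$

The quantity $q_{01}\Phi(f_{01},1)$ is one of four nonnegative terms that sum to $\mathrm{KL}(p\|q)$. By the chain rule and convexity, $\mathbb E\,\mathrm{KL}(p\|q)\le g_j+g_{j+1}$. Hence $X=\sum_jX_j$ satisfies
$$\mathbb EX\le\mathcal D_{k+r}+2\ell^{-2}\sum_{j\in\mathcal A}g_j.\tag{8}$$
Also, $p_{10}+p_{01}\le(u_j+e_j)+(u_{j+1}+e_{j+1})$. The Cauchy–Schwarz inequality therefore yields
$$|e_k-\bar e|^2\le\Big(\sum_j|e_j-e_{j+1}|\Big)^2\le Kr(u_k+|\bar e|)X .$$

Put $s=|e_k|/u_k$, $y=|\bar e|/u_k$, and $y'=rX/u_k$. Then $s\le y+K\sqrt{y'}+K\sqrt{yy'}$. We always have $\mathrm{kl}(u_k+e_k\|u_k)\le2u_ks^2$. For $s>1$ it is also at most $u_k(1+s)\ln(1+s)$. Thus
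$$\mathrm{kl}(u_k+e_k\|u_k)\le Ku_k\min(s^2,s^{4/3})\le Ku_k\big(y^2+y'+(yy')^{2/3}\big)\le Ku_k(y^2+y'),$$
where the last step is Young's inequality.

Taking expectations gives $g_k\le K\,\mathbb E[\bar e^2/u_k]+Kr\,\mathbb EX$. By Jensen's inequality, the first term is at most $K/r$ times the left side of Lemma 4(a). That bound and (8) complete the proof. ∎

### C. Proof of Theorem 3

Let $w_k$ be probability weights proportional to $e^{-k/\ell}$ on $\ell\le k\le m/2$. Write
$$\mathcal H=\sum_k w_k\mathcal H_k,\qquad g=\sum_k w_kg_k,\qquad\mathcal D=\sum_k w_k\mathcal D_k .$$
The weights within $\ell$ of the upper endpoint are negligible, because $m/\ell\ge cL^{5/4}$. Summation by parts and (5) give
$$\sum_kw_k(g_{k+1}-g_k)\le\frac{2g}\ell+\frac K{N^2}.\tag{9}$$

Apply Lemma 6 with $r=\lfloor c_0\ell\rfloor$, where $0<c_0<1$, using (5) instead when $k+r>m/2$. Weights at distance at most $r$ differ by a bounded factor, so
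$$g\le K_1c_0\,\ell\,\mathcal D+K_1c_0^2\,g+\frac{K_1\ln^2L}{c_0^2\,\ell},$$
with $K_1$ independent of $c_0$. Choose $c_0$ so that $K_1c_0\le1/4$. Then
$$\frac{2g}\ell\le\mathcal D+\frac{K\ln^2L}{\ell^2}.\tag{10}$$

The weighted average of the last sum in Lemma 5 is at most
$$K\sum_{i\ge1}e^{-i/\ell}\Big(\frac1{i^2}+\frac1{\ell^2}\Big)\Big(\frac i{N^2}+\frac{i^2}{\ell^3}\Big)\le K\Big(\frac L{N^2}+\frac1{\ell^2}\Big).$$
Together with (9) and (10), this shows that $\dot{\mathcal H}\le K\ell^{-2}\ln^2L$ between the times $jt_0$.

At time $jt_0$ the variable $S_j$ joins the conditioning, and the reference law does not change. So $\mathcal H_k$ increases by a conditional mutual information with $S_j$, which is at most $H(S_j\mid W,(S_{j'})_{j'<j})$. Initially $\mathcal H(0)\le N$. Therefore
$$\mathcal H_0(T)\le\mathcal H(T)\le N+H(S\mid W)+KT\ell^{-2}\ln^2L .$$

The law $\nu_T$ depends on $S$ alone, so $I(W;B_T\mid S)\le\mathcal H_0(T)$. Consequently
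$$I(W;B_T)\le I(W;S)+I(W;B_T\mid S)\le H(S)+N+KT\ell^{-2}\ln^2L .$$
This bound does not depend on the slot length. As the slots are refined, $I(W;B_T)$ increases to $I(W;Y)$. Fano's inequality and Lemma 2(a), with $T\to\infty$, now give
$$N^2\mathsf C^{\rm fb}_N\le\frac{(1+2\varepsilon)^4}{(1-2\varepsilon)^2}\,\frac{L^3}{12\pi}+KL^{5/2}\ln^2L .$$
Let $N\to\infty$ and then $Q\to\infty$. ∎

## V. Conclusions and Future Work

For independent particles, the capacity of a diffusion-based MT channel can be raised indefinitely by releasing more of them. We showed that in a single-file pore, exclusion stops this growth at $(1+o(1))D\ln^3(d/a)/(12\pi d^2)$ nats per second. Choosing release times is enough to reach this rate. Neither removing particles at the entrance nor observing the whole pore improves its leading term.

The result is asymptotic, and the error terms obtained here decay slowly. A second-order term would be needed for numerical predictions in short pores. Wider pores, drift, and the finite lifetimes considered in [1] are not covered and are natural next cases.

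## Appendix A: Proof of Lemma 2

In this appendix time is measured in units of $N^2$. The sampling interval is then $1/\gamma$, where $\gamma=N^2/\ell^2\in[L^{5/2},2L^{5/2}]$.

**The kernel.** Taking Laplace transforms in the heat equation shows that the transform of $\rho_i$ is that of $\rho_1$ multiplied by
$$\prod_{j=1}^{i-1}\Big(\frac s{N^2}+4\sin^2\frac{\pi j}{2i}\Big).$$
This polynomial equals $i$ at $s=0$. Since $N=Qm$, each factor for $i=m$ also occurs for $i=N$. Hence $v=Q^{-1}\psi*x$, where $\psi$ is the density of a sum of independent exponential variables with rates
$$\mu_j=4N^2\sin^2\frac{\pi j}{2N}\in[4j^2,\pi^2j^2],\qquad 1\le j<N,\quad Q\nmid j .$$
Let $\tau$ be the same sum without the term $j=1$, and let $\psi_2$ be its density.

The derivative of an exponential density of rate $\mu$ is a measure of total variation $2\mu$. Differentiating the $n$ factors with the smallest rates gives
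$$|v^{(n)}|\le(8\pi^2n^2)^n\qquad(1\le n\le L).\tag{11}$$
The case $n=1$ is part (c).

We next show that
$$-10V\le V'\le\gamma V.\tag{12}$$
The factor $j=1$ gives $v'\ge-\mu_1v$, which implies the left inequality.

For the right inequality, note that $e^{-\gamma t}\psi(t)$ is proportional to the density of a sum of exponentials with rates $\mu_j+\gamma$. This density is log-concave and has mean at most $\gamma^{-1/2}$. A unimodal density on $[0,\infty)$ has mode at most twice its mean, so the mode $t_*$ is at most $2L^{-5/4}$. Hence
$$v'-\gamma v\le\int(\psi'-\gamma\psi)_+\le\psi(t_*)\le\mu_1\Pr\{\tau\le t_*\}.$$
A Chernoff bound with $s=L^{9/4}$ gives
$$\Pr\{\tau\le t_*\}\le e^{st_*}\prod_j(1+s/\mu_j)^{-1}\le e^{2L-cL^{9/8}},$$
since at least $cL^{9/8}$ of the rates are below $s$. This is negligible and so is less than $\gamma\beta$, which proves (12).

**Proof of (b).** Let $n=\lfloor\varepsilon L\rfloor$. For $(j+1)/\gamma\le t<(j+2)/\gamma$, let $\Pi(t)$ be the value of the polynomial of degree less than $n$ through the points
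$$\big(j'/\gamma,\ (\delta S_{j'})^2\big),\qquad j-n<j'\le j .$$
The absolute values of the Lagrange coefficients sum to at most $n^22^n$. By (12), $V$ is at most $2V(t)$ at every node. The quantization errors and the interpolation remainder, bounded by (11), give
$$|\Pi(t)-V(t)|\le 3n^22^n\delta\sqrt{V(t)}+(n+1)(8\pi^2n^2/\gamma)^n\le\sqrt{\beta V(t)} .$$
Here we used that $2^n\le N^{0.7\varepsilon}$ and that the second term is negligible.

Since $V\ge\beta$, it follows that $\Pi\ge0$ and $|\sqrt\Pi-\sqrt V|\le\sqrt\beta$. Thus $\tilde z=(\sqrt\Pi+\sqrt\beta)^2$ satisfies $V\le\tilde z\le V+8\sqrt{\beta V}$. Define
$$z(t)=\inf_{s\le t}e^{\gamma(t-s)}\tilde z(s).$$
This has the required growth bound and the required dependence on $S$. By (12), $V\le z\le\tilde z$. The remaining bounds follow from $v\le1/Q$ and $\beta\to0$.

**Proof of (a).** We count the values of $S$ over all inputs $0\le x\le1$.

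*Step 1: Fourier decay.* Put
$$\alpha=\frac{1-2\varepsilon}{\sqrt2},\qquad\vartheta(\omega)=\alpha\min\big(\sqrt{|\omega|},L^2\big)+2\ln(1+|\omega|).$$
We claim that $|\hat\psi_2|\le Ke^{-\vartheta}$. The factors $j=2,3$ contribute at most $K(1+|\omega|)^{-2}$.

For the other factors, let $b_j=\frac12\ln(1+\omega^2/(\pi j)^4)$, so that the $j$th factor has modulus at most $e^{-b_j}$. Euler's product for $\sinh$ gives
$$\sum_{j\ge1}b_j=\sqrt{|\omega|/2}-O(\ln(2+|\omega|)).$$
For $|\omega|\le L^4$ the terms $j\ge N$ contribute $O(1)$. The multiples of $Q$ contribute at most a fraction $\varepsilon$ of the sum, because $b_j$ decreases in $j$. The terms $j\le3$ contribute $O(\ln(2+|\omega|))$. So the remaining product has modulus at most $Ke^{-\alpha\sqrt{|\omega|}}$ for $|\omega|\le L^4$. That modulus decreases in $|\omega|$, which proves the claim.

*Step 2: Levels.* Divide time into blocks $[bQ,(b+1)Q]$, and let $n_T\le T/(QN^2)+1$ be the number of blocks needed. Put
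$$\sigma_b=\lfloor-\ln V(bQ)\rfloor\in[0,L],\qquad r_b=(\sigma_b-\sigma_{b+2})_+ .$$
By (12), $V\ge ce^{-\sigma_b}$ on block $b$, and $\sigma_{b+2}\le\sigma_b+K$. Telescoping gives
$$\sum_br_b\le Kn_T+2L.\tag{13}$$
There are at most $(L+1)^{n_T+2}$ level sequences. Fix one.

*Step 3: One block.* Write $v=\psi_2*y$, where $y$ is $x/Q$ convolved with the exponential density of rate $\mu_1$. Then $y'\ge-10y$. Let $t_1=(b+1)Q$. Since $\Pr\{\tau\le Q\}\ge1/2$,
$$y(t_1)\le Kv(t_1+Q)\le Ke^{-\sigma_{b+2}}.$$
Define
$$F(t)=e^{12(t-t_1)}\big(\psi_2*(y\mathbf 1_{(-\infty,t_1]})\big)(t),$$
which equals $e^{12(t-t_1)}v(t)$ on the block. It is the convolution of two functions.

- The first, $e^{12(t-t_1)}y(t)\mathbf 1_{t\le t_1}$, has integral at most $y(t_1)/2$.
- The second, $e^{12t}\psi_2(t)$, has Fourier transform bounded by $|\hat\psi_2|\prod_{j\ge2}(1-3/j^2)^{-1}$.

Thus $|\hat F|\le Ke^{-\sigma_{b+2}}e^{-\vartheta}$.

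Take a cutoff $\chi$ equal to one on the block, supported within distance one of it, and satisfying $|\hat\chi(\omega)|\le Ke^{-|\omega|^{2/3}}$. One is obtained by convolving an indicator with the density of $c\sum_jj^{-5/4}U_j$, where the $U_j$ are independent and uniform on $[-1,1]$; see [18]. Since $\vartheta$ is subadditive, the bound on $\hat F$ also holds for $\widehat{\chi F}$, with a different constant.

Expand the real function $\chi F$ in a Fourier series with frequencies $\omega_j=2\pi j/(Q+2)$. Put $h_b=\ln(1/\delta)+r_b+K_2$, where $K_2$ is a constant chosen below, and note that $h_b\le2L$. Discard the coefficients with $\alpha\sqrt{|\omega_j|}>h_b$. Round the real and imaginary parts of the others to multiples of $e^{-\sigma_{b+2}-h_b}(1+|\omega_j|)^{-2}$.

The rounded coefficients determine $v$ on the block to within $Ke^{-\sigma_{b+2}-h_b}$. For large $K_2$ this is at most $\delta V\le\delta\sqrt V$. They therefore leave at most four possible values for each sample $S_j$ in the block. The logarithm of the number of rounded coefficient lists is at most
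$$2\sum_{j\ge0}\big(h_b-\alpha\sqrt{\omega_j}\big)_++KL^2\le\frac{Q+2}{3\pi\alpha^2}\,h_b^3+KL^2 .$$

*Step 4: Summation.* We have $h_b^3\le(\frac12+\varepsilon)^3L^3+KL^2(1+r_b)$. Sum over the blocks using (13). Then add the cost of the level sequence, and $\ln4$ for each of the at most $\gamma T/N^2+1$ samples. Part (a) follows, because
$$\frac{Q+2}{Q}\cdot\frac{(\frac12+\varepsilon)^3}{3\pi\alpha^2}=\frac{(1+2\varepsilon)^4}{12\pi(1-2\varepsilon)^2}.\qquad∎$$

## Appendix B: Proof of Lemma 3

Let a random walk start at $i$, let $\sigma$ be its exit time from $(0,m)$, and let $E$ be the event that it exits at $m$. Then $\Pr(E)=i/m$. Averaging over the walk only,
$$u_i(t)=\mathbb E_i[z(t-\sigma);E],\qquad\rho_i(t)=\mathbb E_i[v(t-\sigma);E].\tag{14}$$
The growth bound and (3) now follow from Lemma 2(b), using the Cauchy–Schwarz inequality for $u_i-\rho_i$.

The growth bound gives $\Delta u_i\le u_i/\ell^2$ for $1\le i\le m-2$. Let $\kappa\in(0,1/\ell]$ solve $2\cosh\kappa-2=\ell^{-2}$. The minimum principle for $\Delta-\ell^{-2}$ on $[0,i+1]$ gives
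$$\frac{u_i}{u_{i+1}}\ge\frac{\sinh(i\kappa)}{\sinh((i+1)\kappa)}\ge1-\kappa\coth((i+1)\kappa)\ge1-\frac1\ell-\frac1{i+1}.$$
The same argument on $[i,m-1]$ gives $u_{i+1}/u_i\ge1-1/\ell-1/(m-1-i)$. For $i\le m/2$ these two bounds imply (4). ∎

## Appendix C: Proof of Lemma 4

Put $\xi=\eta-\rho$ on the sites $1,\dots,N-1$. Let $P_s$ be the heat semigroup on these sites, with zero boundary values at $0$ and $N$.

**Proof of (a).** For $\theta>-1$ let $h(s)=\theta P_{t-s}\mathbf 1_{\mathcal A}$, and define
$$M_s=e^{-\langle h(s),\rho(s)\rangle}\prod_{i=1}^{N-1}\big(1+h_i(s)\eta_i(s)\big).$$
The derivative of $\langle h,\rho\rangle$ is $h_{N-1}x$. Split the drift of $M$ among the bonds, as in Lemma 5. Up to positive factors:

- an interior bond contributes $-(\nabla h_i)^2\eta_i\eta_{i+1}$;
- the bond $(0,1)$ contributes zero;
- the bond $(N-1,N)$, together with the exponential factor, contributes $-h_{N-1}^2\,x\,\eta_{N-1}$.

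So $M$ is a supermartingale with $M_0=1$, whatever the transmitter does. Taking $\theta=e^y-1$ gives
$$\mathbb E\exp\big(y\,\xi(\mathcal A)-y^2\rho(\mathcal A)\big)\le1\qquad(|y|\le1).$$

Sum this over $y=\pm2^{-j}$ with $0\le j\le L$. For every outcome, one of these values has the sign of $\xi(\mathcal A)$ and satisfies $\frac12<|y|\sqrt{1+\rho(\mathcal A)}\le1$. Hence
$$\mathbb E\exp\frac{|\xi(\mathcal A)|}{2\sqrt{1+\rho(\mathcal A)}}\le KL,\qquad\text{and so}\qquad\mathbb E\,\frac{\xi(\mathcal A)^2}{1+\rho(\mathcal A)}\le K\ln^2L .$$
By (3), $1+\rho(\mathcal A)\le(2\ell/r)\,u(\mathcal A)$. By (3) and the Cauchy–Schwarz inequality, $(u(\mathcal A)-\rho(\mathcal A))^2\le K(k/\ell)\,u(\mathcal A)$. Part (a) follows.

**Proof of (b).** We begin with three estimates.

First, for deterministic $\varphi$ the process $\langle P_{t-s}\varphi,\xi(s)\rangle$ is a martingale starting from zero. Its jump at the bond $(i,i+1)$ is at most $|\nabla(P_{t-s}\varphi)_i|$. The energy identity used in Lemma 1 gives
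$$\mathbb E\langle\varphi,\xi(t)\rangle^2\le\|\varphi\|_2^2.\tag{15}$$

Second, the expansion
$$P_s(i,j)=\frac2N\sum_{n=1}^{N-1}\sin\frac{\pi ni}N\,\sin\frac{\pi nj}N\,e^{-4s\sin^2(\pi n/2N)}$$
gives
$$P_s(i,i)\le\frac{Ki^2}{(1+s)^{3/2}},\qquad\|P_s(k+1,\cdot)-P_s(k,\cdot)\|_2^2\le\frac K{(1+s)^{3/2}}.\tag{16}$$
We also have $\int_0^\infty P_s(i,i)\,ds=i(N-i)/N\le i$.

Third, (14) and Lemma 2(c) give $|\Delta\rho_k|\le K/N^2$ for $k<m$. Since $\rho_1\le1/N$,
$$|\nabla\rho_k|\le K/N\qquad(k<m).\tag{17}$$

Now restart the process at time $t-t_0$ from the same configuration and with the same clocks, but with $x\equiv0$. At time $t$ the two processes agree at sites $i$ and $i+1$ unless a backward marker path reaches site $N$. This has negligible conditional probability, so we may work with the restarted process.

Given $\mathcal F_{t-t_0}$, its mean after time $s$ is $\zeta(s)=P_s\eta(t-t_0)$. Its covariances $\Gamma_{jk}$, $j<k$, start at zero and satisfy the standard two-point equation (compare [17])
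$$\dot\Gamma_{jk}=(\mathcal L_2\Gamma)_{jk}-\mathbf 1_{k=j+1}(\nabla\zeta_j)^2 .$$
Here $\mathcal L_2$ generates two exclusion particles, killed when either reaches $0$ or $N$. The equation follows by differentiating the mean of $\eta_j\eta_k$ and subtracting the derivative of $\zeta_j\zeta_k$. Therefore
$$-\Gamma_{i,i+1}(t_0)=\int_0^{t_0}\sum_kG_{t_0-s}(k)\,(\nabla\zeta_k(s))^2\,ds,\tag{18}$$
where $G_s(k)$ is the probability that two particles started at $\{i,i+1\}$ occupy $\{k,k+1\}$ at time $s$.

The same equation shows that all covariances are nonpositive from any deterministic configuration. Apply this to the configuration $\{i,i+1\}$. It gives $G_s(k)\le\varphi_k\varphi_{k+1}$, where $\varphi=P_s(i,\cdot)+P_s(i+1,\cdot)$. Consequently
$$\sum_kG_s(k)\le2P_{2s}(i,i)+2P_{2s}(i+1,i+1).$$

The terms $k\ge m$ in (18) are negligible. On the sites up to $m$,
$$\zeta(s)=P_s\xi(t-t_0)+\rho(t-t_0+s)+\text{negligible}.\tag{19}$$
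So (15)–(17) give $\mathbb E(\nabla\zeta_k(s))^2\le K\big(N^{-2}+(1+s)^{-3/2}\big)$ for $k<m$. Splitting the integral (18) at $t_0/2$ yields
$$\mathbb E|\Gamma_{i,i+1}(t_0)|\le K\Big(\frac i{N^2}+\frac{i^2}{\ell^3}+\frac i{\ell^3}\Big).$$

Finally, for $j\in\{i,i+1\}$, equations (19), (15), (16), and (3) give
$$\mathbb E\big(\zeta_j(t_0)-u_j(t)\big)^2\le Ki^2/\ell^3 .$$
Since $u(t)$ is $\mathcal F_{t-t_0}$-measurable, the conditional expectation in part (b) equals
$$\Gamma_{i,i+1}(t_0)+\big(\zeta_i(t_0)-u_i(t)\big)\big(\zeta_{i+1}(t_0)-u_{i+1}(t)\big)$$
up to a negligible error. The two preceding bounds prove (b). ∎

## References

[1] N. Farsad, Y. Murin, A. Eckford, and A. Goldsmith, "Capacity limits of diffusion-based molecular timing channels," arXiv:1602.07757, 2016.

[2] A. Gohari, M. Mirmohseni, and M. Nasiri-Kenari, "Information theory of molecular communication: Directions and challenges," arXiv:1612.03360, 2016.

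[3] A. W. Eckford, "Molecular communication: Physically realistic models and achievable information rates," arXiv:0812.1554, 2008.

[4] A. W. Eckford and C.-B. Chae, "Scaling laws for molecular communication," arXiv:1404.0346, 2014.

[5] C. Rose and I. S. Mian, "Inscribed matter communication," Parts I and II, arXiv:1606.05023 and arXiv:1606.05036, 2016.

[6] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[7] A. Zilman, J. Pearson, and G. Bel, "Effects of jamming on non-equilibrium transport times in nano-channels," arXiv:0907.3160, 2009.

[8] P. Dewan and S. Sarkar, "Molecular communication in one-dimensional channels with active transport and crowding," arXiv:2410.19411, 2024.

[9] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[10] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, 1949.

[11] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

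[12] H.-T. Yau, "Relative entropy and hydrodynamics of Ginzburg–Landau models," *Lett. Math. Phys.*, vol. 22, 1991.

[13] M. Jara and O. Menezes, "Non-equilibrium fluctuations of interacting particle systems," arXiv:1810.09526, 2018.

[14] J. Fritz, "On the diffusive nature of entropy flow in infinite systems: Remarks to a paper by Guo–Papanicolau–Varadhan," *Commun. Math. Phys.*, vol. 133, 1990.

[15] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[16] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[17] H. Spohn, "Long range correlations for stochastic lattice gases in a non-equilibrium steady state," *J. Phys. A*, vol. 16, 1983.

[18] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.
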